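# Existence and Duality Gaps in Continuous Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Duality for continuous linear programs goes back to W. F. Tyndall [12] and N. Levinson [7]. Nonlinear objectives were admitted by M. A. Hanson [4] and R. C. Grinold [3]. A. Murakami [8] carried the quadratic duality of W. S. Dorn [1] over to paired spaces and applied it to the following programs on $[0,T]$:

$$\text{Minimize } f(x)=\int (xc+xDx)\quad\text{subject to } x\ge0,\ \ x(t)B(t)\ge a(t)+\int_t^T x(s)K(s,t)\,ds,$$

$$\text{Maximize } g(u,w)=\int (aw-uDu)\quad\text{subject to } w\ge0,\ \ B(t)w(t)\le c(t)+\int_0^tK(t,s)w(s)\,ds+2D(t)u(t).$$

Here $B=(b_{ij})$ and $K$ are $n\times m$ matrices, $D$ is a symmetric positive semidefinite $n\times n$ matrix, and $a$, $c$ are vectors. All entries are bounded and measurable, and relations between functions are understood almost everywhere. Let $S$ and $S'$ be the sets of bounded feasible $x$ and $(u,w)$, and put
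$$\alpha=\inf_S f,\qquad \alpha'=\sup_{S'}g.$$
Always $\alpha\ge\alpha'$. The hypotheses of [8] are those of Levinson:

(N. 1) $c\ge0$ *and* $K\ge0$.

(N. 2) *For some* $\beta>0$ *every entry of* $B(t)$ *is* $0$ *or at least* $\beta$, *and no column of* $B(t)$ *vanishes.*

Theorem 3 of [8] states that they imply

(E) *There are* $x_0\in S$ *and* $w_0$ *with* $(x_0,w_0)\in S'$ *and* $f(x_0)=g(x_0,w_0)$.

That statement is false. For the program

$$\text{Minimize }\int_0^1(x_1-tx_2)^2dt\quad\text{subject to } x\ge0,\ \ x_1(t)\ge1+\tfrac23\int_t^1x_2(s)\,ds \tag{0}$$

we shall find $\alpha\ge3/4$ and $\alpha'=0$. The proof in [8] assumes that a minimizing sequence can be taken bounded in $L^2$. But cutting off large values, which lowers a nonnegative linear cost, may raise a quadratic one.

We give necessary and sufficient conditions for the conclusions sought in [8]. Throughout we assume (N. 1) and the following consequence of (N. 2), which allows $B$ to have entries of both signs:

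(P) *There is a bounded measurable* $v(t)\ge0$ *with* $v(t)B(t)\ge\mathbf 1=(1,\dots,1)$.

The results are these.

1. For a given $D$, (E) holds for all data satisfying (N. 2) if and only if the matrices $D(t)$ obey a uniform maximum principle (Corollary 1).
2. For a given $B$ satisfying (N. 2) and a given real-analytic $K$, we have $\alpha=\alpha'$ for all $a,c,D$ if and only if $b_{ij}(t)>0$ a.e. whenever neither row $i$ nor column $j$ of $K$ vanishes identically (Theorem 3).
3. To $B(t),D(t)$ we attach a number $\kappa(t)$. Solutions in $L^r$ exist for all $a,c,K$ if and only if $\kappa\in L^r$ (Theorem 2).
4. All programs with $K_{ij}\le k$ and $\kappa\le\bar\kappa$, where $\bar\kappa\ge1$, satisfy $\alpha=\alpha'$ if and only if the inequality $0\le\varphi(t)\le\bar\kappa(t)\int_0^tk(t,s)\varphi(s)ds$ has no nonzero solution in $L^2$ (Theorem 1). For constant $k$ and nonincreasing $\bar\kappa$ this gives an explicit threshold (Corollary 3).

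The hypotheses in [3], [7], [9], [12] and in later work such as [13] are sufficient conditions. So are those of R. T. Rockafellar [10] for convex problems of Bolza. In [3] and [4] the nonlinear term involves a variable which, like our $w$ in the linear case, is bounded by its constraints. In [8] it involves $x$, which is not. The gaps found here have no linear counterpart, since $D=0$ gives $\alpha=\alpha'$ under our assumptions.

The use of finite-dimensional bounds together with Gronwall's inequality comes from [7] and [3]. Lemma 1 is the usual perturbation argument of convex duality. The gaps are a Lavrentiev phenomenon in the dual program, and (0) resembles the scale-invariant examples of [5].

## § 2. Duality theorems for programs with a positive operator

We recall three known facts.

* A quadratic function bounded below on a nonempty polyhedron attains its infimum [2].
* For a fixed matrix $F$ there is a $C$ such that every solvable system $F\xi\le b$ has a solution of norm at most $C$ times that of $b$ [6].
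* Finitely many inequalities $F_l(t,\xi)\le0$, measurable in $t$, continuous in $\xi$ and solvable for each $t$, have a measurable solution [11, 14.36 and 14.6].

For vectors, $\|\cdot\|$ is the sum norm and $|\cdot|$ the maximum norm. We put $\gamma=\operatorname{ess\,sup}\|v\|$. The letter $C$ denotes various positive constants.

In this section $[0,T]$ is replaced by a complete finite measure space. Let $k$ be a positive operator on $L^2$ with spectral radius $0$. Suppose that its adjoint $k^*$ maps $L^\infty$ into itself and has spectral radius $0$ there too. Volterra operators with bounded nonnegative kernels and delay operators are examples. Let $K_{ij}$ be operators with $0\le K_{ij}\le k$, and put
$$(Kw)_i=\sum_jK_{ij}w_j,\qquad (K^*x)_j=\sum_iK_{ij}^*x_i.$$
The constraints now read
$$x\ge0,\ \ xB\ge a+K^*x\qquad\text{and}\qquad w\ge0,\ \ Bw\le c+Kw+2Du.$$

Let $S''\supset S'$ consist of the feasible pairs with $w\in L^2$, $u$ measurable and $\int uDu<\infty$. For $x\in L^2$ and $(u,w)\in S''$, expansion gives

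$$f(x)-g(u,w)=\int(x-u)D(x-u)+\int x(c+Kw+2Du-Bw)+\int(xB-a-K^*x)w. \tag{1}$$

All three integrands are nonnegative when $x$ is feasible. Multiplying the dual constraint by $v$, we also get

$$\|w\|\le\gamma\,(|c|+k\|w\|+2|Du|). \tag{2}$$

LEMMA 1. *The set $S$ is nonempty, the infimum of $f$ over the feasible $x\in L^2$ is $\alpha$, and some $(u,w)\in S''$ has $g(u,w)=\alpha$.*

PROOF. For $z\in L^2$ put $x[z]=\big(\sum_{\nu\ge0}(\gamma k^*)^\nu|z|\big)v$. Then $x[z]B\ge z+K^*x[z]$. The $L^2$ norm of $x[z]$ is at most $C$ times that of $z$, and $x[z]$ is bounded if $z$ is. Thus $x[a]\in S$.

Let $x\in L^2$ be feasible. Put $x^\nu=\min(x,\nu\mathbf 1)$ and $z^\nu=(a+K^*x^\nu-x^\nu B)_+$. Then $x^\nu+x[z^\nu]$ lies in $S$ and tends to $x$ in $L^2$. This proves the second assertion.

For $z,\eta\in L^2$ let $\Phi(z,\eta)$ be the infimum of
$$\int xc+\int(D^{1/2}x+\eta)\cdot(D^{1/2}x+\eta)$$
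over $x\in L^2$ with $x\ge0$ and $xB-K^*x\ge z$. The function $\Phi$ is convex, nonnegative and bounded on bounded sets. Hence it has a subgradient $(w,2h)$ at $(a,0)$. For $x,s\ge0$ in $L^2$, take $z=xB-K^*x-s$ and $\eta=h-D^{1/2}x$ in the subgradient inequality. This gives
$$\int x(c+Kw-Bw+2D^{1/2}h)+\int sw+\int aw-\int h\cdot h\ \ge\ \alpha .$$
So $w\ge0$, $Bw\le c+Kw+2D^{1/2}h$ and $\int aw-\int h\cdot h\ge\alpha$. Put $u=(D^{1/2})^\dagger h$, where $\dagger$ denotes the generalized inverse. Then $(u,w)\in S''$ and $g(u,w)\ge\alpha$. Equality follows from (1). ∎

Now fix $t$. For $y\in R^m$ and $p\in R^n$ with $p\ge0$, consider the *static program*
$$V(y,p)=\min\{xDx+xp;\ x\ge0,\ xB\ge y\}.$$
Writing $p>0$ when all components are positive, we define
$$\kappa=\kappa(B,D)=\sup\{\|x\|;\ x\text{ solves the static program for some } |y|\le1,\ 0<p\le\mathbf 1\}.$$
A vector $x$ is a solution for $(y,p)$ exactly when $\lambda x$ is one for $(\lambda y,\lambda p)$, $\lambda>0$. Hence every solution with $p>0$ satisfies

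$$\|x\|\le\kappa\max(|y|,|p|). \tag{3}$$

LEMMA 2. (i) *The number $\kappa$ is finite and depends measurably on $t$. It is the supremum of*
$$\Delta(y,p,s)=\frac{V(y,p+s\mathbf 1)-V(y,p)}{s}$$
*over rational $y,p,s$ with $|y|\le1$, $s>0$, $p>0$ and $p+s\mathbf 1\le\mathbf 1$. Every solution for $(y,p)$ has $\|x\|\ge\Delta(y,p,s)$.*

(ii) *Let $w\ge0$, $p\ge0$, $Bw\le p+2Du$ and $\sigma\ge0$, and put $p'=(p-\sigma\mathbf 1)_+$. Then there are $w'\ge0$ and $u'$ in the range of $D$ such that*
$$Bw'\le p'+2Du',\qquad\|w-w'\|\le\kappa\sigma,\qquad u'Du'\le uDu+\kappa\sigma|p|.$$

PROOF. (i) If $x$ is a solution for $(y,p)$ and $x'$ one for $(y,p+s\mathbf 1)$, then $\|x'\|\le\Delta(y,p,s)\le\|x\|$. So $\kappa$ is the supremum of $\Delta$ over real arguments in the stated range.

A solution and its multiplier satisfy one of finitely many linear systems, one for each pattern of complementarity, with right side linear in $(y,p)$. By [6], some solution has $\|x\|\le C\max(|y|,|p|)$. Hence $\Delta\le C$ and $\kappa<\infty$.

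For $0\le p'\le p$, insert a solution for $(y,p'+\varepsilon\mathbf 1)$ into the program for $(y,p)$, use (3) and let $\varepsilon\to0$. This gives

$$V(y,p')\le V(y,p)\le V(y,p')+\kappa\max(|y|,|p|)\,|p-p'|. \tag{4}$$

Since $V$ is also finite and convex in $y$, it is continuous, and rational arguments suffice. By (P), $V(y,p)$ is the infimum over rational $x\ge0$ with $xB>y$. So $V$ and $\kappa$ are measurable in $t$.

(ii) Weak duality gives $yw-uDu\le V(y,p)$. By (4),
$$yw-\kappa\sigma|y|-uDu-\kappa\sigma|p|\le V(y,p')\quad\text{for all }y .$$
The left side is concave and the right side convex, so an affine function $yw'-b$ lies between them. Comparison with the left side gives $\|w-w'\|\le\kappa\sigma$ and $b\le uDu+\kappa\sigma|p|$.

Comparison with the right side, at $y=xB-s$ with $x,s\ge0$, gives $w'\ge0$ and
$$xDx+x(p'-Bw')\ge-b\quad\text{for all }x\ge0.$$
This quadratic attains its minimum on $x\ge0$ at some $\bar x$. There $2D\bar x+p'-Bw'\ge0$, and the minimum equals $-\bar xD\bar x$. Take for $u'$ the orthogonal projection of $\bar x$ on the range of $D$. ∎

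THEOREM 1. *Let $\bar\kappa$ be a measurable function with values in $[1,\infty]$. With the convention $\infty\cdot0=0$, consider the condition*

(U) *if $\varphi\in L^2$ and $0\le\varphi\le\bar\kappa\, k\varphi$, then $\varphi=0$.*

*If (U) holds, then $\alpha=\alpha'$ for every program satisfying (N. 1), (P), $K_{ij}\le k$ and $\kappa\le\bar\kappa$. If (U) fails, there is such a program with $n=2$, $m=1$, $B=\binom10$ and $\alpha>0=\alpha'$.*

PROOF. *Suppose that (U) holds.* Take $(u,w)$ from Lemma 1 and put $p=c+Kw$. Let $E_N$ be the set where one of $\|w\|$, $|p|$, $uDu$ and the norm of $D^\dagger$ exceeds $N$. We shall shut down the dual solution on $E_N$ and repair it elsewhere.

The map
$$\psi\mapsto\begin{cases}\|w\|&\text{on }E_N,\\ \min(\|w\|,\kappa\,k\psi)&\text{off }E_N\end{cases}$$
preserves order. Its iterates, started at $\|w\|$, decrease to a fixed point $\psi_N\ge0$. The $\psi_N$ decrease with $N$. Their limit $\psi$ satisfies $\psi\le\kappa\,k\psi$, because $E_N$ shrinks to a null set. By (U), $\psi_N\to0$ in $L^2$.

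Put $\sigma=k\psi_N$ and $p'=(p-\sigma\mathbf 1)_+$. Where $\psi_N=\|w\|$, set $(u',w')=(0,0)$. At the other points $t\notin E_N$ and $\psi_N=\kappa\sigma$, and we choose $(u',w')$ measurably by Lemma 2 (ii). Then everywhere
$$Bw'\le p'+2Du',\qquad\|w-w'\|\le\psi_N,\qquad u'Du'\le uDu+|p|\psi_N.$$
The second inequality gives $c+Kw'\ge p-\sigma\mathbf 1$. Since also $c+Kw'\ge0$, we have $c+Kw'\ge p'$. So $(u',w')$ is feasible.

It is bounded, since $\|w'\|\le2N$, $u'Du'\le N+N^2$, and $u'$ lies in the range of $D$ and vanishes on $E_N$. Finally
$$\alpha'\ge g(u',w')\ge\alpha-\int(|a|+|p|)\psi_N\longrightarrow\alpha.$$

*Suppose that $\varphi\ne0$ violates (U).* On $\{\varphi>0\}$ put
$$\rho=\max\Big(1,\frac{\varphi}{k\varphi}\Big),\qquad\lambda=\frac{\varphi}{\rho\,k\varphi},$$
and elsewhere put $\rho=1$, $\lambda=0$. Then $\rho$ is finite, $\rho\le\bar\kappa$, $0\le\lambda\le1$ and $\lambda k\varphi=\varphi/\rho$. Choose a nondecreasing unbounded function $\theta\ge1$ with $\int\varphi\,\theta(\rho)<\infty$, and put $\delta=\min(1,\varphi/\theta(\rho))$. Take
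$$a=1,\quad c=0,\quad K_{11}=K_{21}=\lambda k,\quad xDx=\delta\,(d\cdot x)^2,\quad d=(1-1/\rho,\,-1/\rho).$$

A static solution with $|y|\le1$ and $p>0$ has $x_1\le1$, since otherwise it could be scaled down. It has $x_2\le(\rho-1)x_1$, since otherwise $x_2$ could be decreased. Hence $\kappa\le\rho$.

With $z=2\delta\,d\cdot u$, the dual constraints are
$$0\le w\le\lambda kw+(1-1/\rho)z,\qquad z\le\rho\lambda kw.$$
They hold for $w=s\varphi$ and $u=\frac{s\varphi}{2\delta}(1,-1)$, with $u=0$ where $\varphi=0$. Since $\int\varphi^2/\delta<\infty$, this pair lies in $S''$ and has $g>0$ for small $s>0$. Thus $\alpha>0$.

Now let $(u,w)\in S'$ and $\varepsilon>0$. The constraints give $w\le\rho\lambda kw$, so
$$w-\varepsilon\varphi\le\rho\lambda k(w-\varepsilon\varphi).$$
Since $u$ is bounded, $z\le C\varphi/\theta(\rho)$, so also
$$w-\varepsilon\varphi\le\lambda k(w-\varepsilon\varphi)+\Big(\frac\varepsilon\rho+\frac C{\theta(\rho)}-\varepsilon\Big)\varphi.$$
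Choose $N\ge1$ so that the last bracket is negative where $\rho>N$. Using the first inequality where $\rho\le N$ and the second elsewhere, we get
$$(w-\varepsilon\varphi)_+\le Nk(w-\varepsilon\varphi)_+.$$
As $k$ has spectral radius $0$, it follows that $w\le\varepsilon\varphi$. Hence $w=0$ and $\alpha'=0$. ∎

REMARK. Under (U) the primal value does not depend on the choice of function space. Let $x$ be any finite measurable feasible function, with $K^*x$ defined by monotone limits. Add $\{\|x\|>N\}$ to $E_N$, and let $\tilde x$ equal $x$ off $E_N$ and $0$ on $E_N$. Since $w'$ vanishes on $E_N$, (1) gives $f(x)\ge f(\tilde x)\ge g(u',w')$. Hence $f(x)\ge\alpha$.

## § 3. Existence theorems for continuous programs

We return to the programs of § 1. Let $k_0$ be a bound for the entries of $K$. Then § 2 applies with $k\varphi(t)=k_0\int_0^t\varphi$.

THEOREM 2. *Let $B,D$ be given, with (P), and let $1\le r\le\infty$. The following are equivalent.*

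(a) *$\kappa\in L^r$.*

(b) *For all $a,c,K$ satisfying (N. 1) there are a feasible $x_0\in L^r$ and a bounded $w_0$ such that $(x_0,w_0)$ satisfies the dual constraints and $f(x_0)=\alpha=\alpha'=g(x_0,w_0)$.*

(c) *For $K=0$ and all $a$ and $c\ge0$ there is a feasible $x_0\in L^r$ with $f(x_0)=\alpha$.*

PROOF. Clearly (b) implies (c). Assume (c). By Lemma 2 (i) we can choose measurable $a,c,s$ with $|a|\le1$, $0<c\le\mathbf 1$ and $\Delta(a,c,s)\ge\kappa/2$ at each $t$.

For $K=0$ we have $\alpha=\int V(a,c)$. Indeed, we may select static solutions measurably and replace them by $v(t)$ on the small set where they are large. So $x_0(t)$ solves the static program for almost every $t$. Hence $\|x_0\|\ge\kappa/2$, which gives (a).

Assume (a). Then (U) holds for $\bar\kappa=\max(1,\kappa)$ by Gronwall's inequality, so $\alpha=\alpha'$.

For $0<\varepsilon\le1$ replace $c$ by $c+\varepsilon\mathbf 1$ and $D$ by $D_\varepsilon=D+\varepsilon I$. Call the new objectives $f_\varepsilon,g_\varepsilon$. By coercivity $f_\varepsilon$ has a feasible minimizer $x_\varepsilon\in L^2$. By Lemma 1, the numbers $f_\varepsilon(x_\varepsilon)$ are bounded and tend to $\alpha$. By Lemma 1 and (1), there is a $w_\varepsilon\in L^2$ such that $(x_\varepsilon,w_\varepsilon)$ is feasible for the new dual, with complementary slackness and $g_\varepsilon(x_\varepsilon,w_\varepsilon)=f_\varepsilon(x_\varepsilon)$. Put
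$$y=a+K^*x_\varepsilon,\qquad p=c+\varepsilon\mathbf 1+Kw_\varepsilon.$$
The Kuhn–Tucker conditions show that $x_\varepsilon(t)$ solves the static program with matrix $D_\varepsilon$ and data $(y,p)$. They also show that it solves the one with matrix $D$ and data $(y,p+2\varepsilon x_\varepsilon)$.

In the following estimates $C$ is independent of $\varepsilon$. Since $\int x_\varepsilon D_\varepsilon x_\varepsilon\le C$, (2) and Gronwall's inequality give $\int\|w_\varepsilon\|\le C$. Hence $|p|\le C$. Comparing $x_\varepsilon(t)$ with $|y|v$ in the first static program, we get

$$x_\varepsilon D_\varepsilon x_\varepsilon+x_\varepsilon p\le C(1+|y|)^2. \tag{5}$$

In particular $\varepsilon|x_\varepsilon|\le C(1+|y|)$. Now (3), applied to the second static program, gives
$$\|x_\varepsilon\|\le C\kappa\,(1+|y|).$$
Also $|y(t)|\le C+k_0\int_t^T\|x_\varepsilon\|$ and $\kappa\in L^1$, so Gronwall's inequality yields $|y|\le C$. With (5) and (2) we conclude that
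$$\|x_\varepsilon\|\le C\kappa,\qquad x_\varepsilon D_\varepsilon x_\varepsilon\le C,\qquad\|w_\varepsilon\|\le C.$$

Along a sequence $\varepsilon\to0$ we therefore have $x_\varepsilon\to x_0$ weakly in $L^1$, while $w_\varepsilon\to w_0$ and $D^{1/2}x_\varepsilon\to D^{1/2}x_0$ weakly in $L^2$. The limits obey the same bounds and satisfy the constraints of the original programs. Semicontinuity gives $f(x_0)\le\alpha\le g(x_0,w_0)$. The identity (1) remains valid for $x=u=x_0$ and $w=w_0$, and gives the reverse inequality. ∎

Taking $a=\mathbf 1$ and $K=0$ shows that (P) is necessary for feasibility. So for arbitrary bounded measurable $B$ and semidefinite $D$, (E) holds for all $a,c,K$ satisfying (N. 1) if and only if (P) holds and $\kappa$ is essentially bounded.

Under (N. 2) the criterion can be expressed by $D$ alone. Put
$$H(D)=\sup\{|x|;\ x\ge0\text{ and }(Dx)_i<0\text{ whenever }x_i>1\}.$$
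Its finiteness is an analogue of the dilated maximum principle of potential theory.

COROLLARY 1. *Let $D(t)$ be given. Then (E) holds for every $m$ and all $a,c,B,K$ satisfying (N. 1) and (N. 2) if and only if $H(D(t))$ is essentially bounded.*

PROOF. Let $B$ satisfy (N. 2), and let $x$ be a static solution with $|y|\le1$ and $p>0$. If $\beta x_i>1$, every constraint that involves $x_i$ is slack, so $2(Dx)_i=-p_i<0$. Hence $\beta|x|\le H(D)$ and $\kappa(B,D)\le nH(D)/\beta$.

Conversely, let $x$ be as in the definition of $H(D)$, and put $y=\min(x,\mathbf 1)$. Then $(x-y)Dx\le0$. By Schwarz's inequality $xDx\le yDy$, so $|Dx|\le C$. Put $p_i=-2(Dx)_i$ if $x_i>1$, and $p_i=1+2|Dx|$ otherwise. Then $p>0$, and $x$ solves the static program with $B=I$ and data $(y,p)$. By (3), $H(D)\le C\kappa(I,D)$, where $C$ depends only on $n$ and the bound of $D$. Now apply Theorem 2 with $r=\infty$. ∎

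REMARK. The assertion of [8] is thus true when $D$ is constant, uniformly positive definite, diagonally dominant, or has nonnegative entries. In the last two cases $H=1$.

It is also true for every $D$ if $c\ge\delta\mathbf 1$ with a constant $\delta>0$. In that case $\int\|x_\varepsilon\|\le C$ in the proof of Theorem 2, so $y$ is bounded, and (5) bounds $x_\varepsilon$.

## § 4. Duality gaps in continuous programs

If $D=0$, then (2) and Gronwall's inequality show that the $w$ of Lemma 1 is bounded. So $\alpha=\alpha'$ in the linear case.

EXAMPLE. In (0) we have $B=\binom10$, $K=\binom0{2/3}$, $a=1$ and $c=0$, so (N. 1) and (N. 2) hold. With $z=2(u_1-tu_2)$ and $W(t)=\int_0^tw$, the dual constraints are
$$0\le w\le z,\qquad tz\le\tfrac23W.$$
They make $t^{-2/3}W$ nonincreasing. If $w$ is bounded, this function tends to $0$ as $t\to0$, so $w=0$. Thus $\alpha'=0$.

On the other hand, $w=t^{-1/3}$ and $u=(w/2,0)$ are feasible and square integrable, and give $g=\frac32-\frac34$. Thus $\alpha\ge3/4$. This also disproves the Corollary of [8], which equates the dual values over bounded and over square integrable pairs.

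Theorem 1 with $\bar\kappa=\infty$ gives the following.

COROLLARY 2. *Let $k(t,s)\ge0$ be bounded and measurable. We have $\alpha=\alpha'$ for all programs satisfying (N. 1), (P) and $K_{ij}\le k$ if and only if there is no set $E$ of positive measure such that $\int_{E\cap[0,t]}k(t,s)\,ds>0$ for almost every $t\in E$.*

Next let $\kappa^*$ be the nonincreasing rearrangement of $\kappa$, and put
$$\Lambda(\kappa)=\liminf_{s\to0}\frac1{\log(1/s)}\int_s^T\kappa^*(t)\,dt.$$

COROLLARY 3. *A program satisfying (N. 1), (P), $K_{ij}\le k_0$ and $2k_0\Lambda(\kappa)<1$ has $\alpha=\alpha'$. If $\bar\kappa\ge1$ is finite and nonincreasing on $(0,T]$ and $2k_0\Lambda(\bar\kappa)>1$, then some program satisfying (N. 1), (N. 2), $K_{ij}\le k_0$ and $\kappa\le\bar\kappa$ has $\alpha>\alpha'$.*

PROOF. For the first part put $\bar\kappa=\max(1,\kappa)$, which has the same $\Lambda$. Let $\varphi\in L^2$ satisfy $0\le\varphi\le k_0\bar\kappa\int_0^t\varphi$. Let $F$ be a set of measure $s$ on which $\bar\kappa$ is largest. Gronwall's inequality gives
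$$\int_0^T\varphi\le\Big(\int_F\varphi\Big)\exp\Big(k_0\int_s^T\bar\kappa^*\Big)\le Cs^{1/2}\exp\Big(k_0\int_s^T\bar\kappa^*\Big).$$
The right side tends to $0$ along a sequence $s\to0$. So (U) holds.

For the second part choose $k_1<k_0$ and $b$ with $k_1\Lambda(\bar\kappa)>b>1/2$, and put $q=k_0/k_1$. Let $\Psi(t)=\exp(-k_1\int_t^T\bar\kappa)$ for $t\le T$ and $\Psi(t)=1$ for $t>T$. Then $\Psi(t)\le Ct^b$. The function $\Phi(t)=\int_1^q\Psi(rt)\,dr$ is positive for $t>0$ and tends to $0$ at $0$. Since $\bar\kappa$ is nonincreasing,
$$0\le\Phi'\le k_0\bar\kappa\,\Phi,\qquad\Phi'(t)\le q\,\Psi(qt)/t\le Ct^{b-1}.$$
Thus $\varphi=\Phi'$ violates (U). ∎

Finally we fix the constraint matrices and ask, as [8] does, for a hypothesis that does not involve $D$. Let $R$ be the set of rows and $J$ the set of columns of $K$ that do not vanish almost everywhere on the triangle $0\le s\le t\le T$.

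THEOREM 3. *Let $B$ satisfy (N. 2), and let $K\ge0$ be real-analytic on a neighbourhood of the triangle. Then $\alpha=\alpha'$ for all $a$, all $c\ge0$ and all $D$ if and only if*

$$b_{ij}(t)>0\ \text{ a.e. for all } i\in R,\ j\in J. \tag{6}$$

*The sufficiency of (6) holds for every bounded measurable $K\ge0$.*

PROOF. *Sufficiency.* Take $(u,w)$ from Lemma 1, and put $p=c+Kw$ and $z=2Du$. Let $E_N$ be the set where $\|w\|$ or $|u|$ exceeds $N$. Let $\sigma$ solve
$$\sigma(t)=k_0\int_0^t\Big(\|w\|\chi_{E_N}+\frac{m+1}\beta\,\sigma\Big)ds.$$
Then $\sigma\to0$ uniformly as $N\to\infty$. Put $p_i'=(p_i-\sigma)_+$ for $i\in R$, and $p_i'=p_i$ otherwise.

Let $\theta(t)$ be the least of $1$ and the ratios $p_i'/p_i$ for $i\in R$ with $z_i<0$. For such $i$, (6) gives
$$p_i>(Bw)_i\ge\beta\sum_{j\in J}w_j.$$
Hence $(1-\theta)\sum_{j\in J}w_j\le\sigma/\beta$, and $\theta\to1$ pointwise as $N\to\infty$. Define
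$$u'=\theta u,\qquad w'=\big(\theta w-(\sigma/\beta)\mathbf 1\big)_+$$
off $E_N$, and $(u',w')=(0,0)$ on $E_N$.

Off $E_N$ we have $Bw'\le p'+\theta z$. If $i\notin R$ or $z_i<0$, this follows from $\theta p_i\le p_i'$. If $i\in R$ and $z_i\ge0$, then by (N. 2) either $(Bw')_i=0$ or
$$(Bw')_i\le\theta(Bw)_i-\sigma\le p_i-\sigma+\theta z_i.$$
Moreover $\sum_{j\in J}(w_j-w_j')\le(m+1)\sigma/\beta$ off $E_N$. The equation for $\sigma$ then gives $c+Kw'\ge p'$. Thus $(u',w')\in S'$, and $g(u',w')\to\alpha$ by dominated convergence.

*Necessity.* Suppose that $b_{i_0j_0}=0$ on a set $E$ of positive measure, where $i_0\in R$ and $j_0\in J$. Near the diagonal, each nonzero entry of $K$ is a power of $t-s$ times an analytic function that is positive at all but finitely many diagonal points. So we can find a density point $t_0$ of $E$, a $t_1>t_0$ and an integer $d\ge0$ such that every nonzero entry is at least $C^{-1}(t-s)^d$ for $t_0\le s\le t\le t_1$.

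We take $c=0$, and $a=0$, $D=0$ outside $(t_0,t_1)$. By (2), the $w$ of any pair in $S'$ then vanishes before $t_0$. Restriction to $(t_0,t_1)$ thus preserves feasibility and value in both programs. Hence we may assume that $t_0=0$ and $t_1=T\le1$.

*Step 1: an unbounded feasible function.* Let $G=E\cap\bigcup_\nu(4^{-\nu},2\cdot4^{-\nu})$. For small $t$, both $G$ and its complement meet $(2t,32t)$ in a set of measure at least $t$. Put
$$M=16(d+1),\qquad L=M-2(d+1).$$
Let $a_j=1$ for $j\in J$ and $a_j=0$ otherwise. With $e_i$ the unit vectors, define $X$ on $(0,T]$ by
$$X=\xi\mathbf 1+t^{-M}\chi_G\,e_{i_0},\qquad y=a+K^*X,\qquad\xi=\max_j\frac{(y_j-t^{-M}\chi_G\,b_{i_0j})_+}{(\mathbf 1B)_j}.$$
This Volterra equation is Lipschitz in $y$, so it has a locally bounded solution. Gronwall's inequality gives $\|X(t)\|\le Ct^{-M}$.

By construction $XB\ge y$. The term $j=j_0$ shows that $\xi>0$. So equality holds at some measurably chosen index $j(t)$. This index lies in $J$, because $y_j=0$ for $j\notin J$.

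Choose $j_1$ with $K_{i_0j_1}\not\equiv0$. Integration over $G\cap(2t,32t)$ gives $y_{j_1}(t)\ge C^{-1}t^{-M+d+1}$ for small $t$. Off $G$ the same bound therefore holds for $\xi$. Integrating now over $(2t,32t)\setminus G$, and using $a_j=1$ when $t$ is not small, we obtain

$$a_j+\int_t^T\big(X(r)K(r,s)\big)_j\,dr\ge C^{-1}t^{-L}\qquad(j\in J,\ 0<s\le t\le T). \tag{7}$$

For bounded $w$ put
$$F_w(t)=\int_0^tw(s)\cdot\Big(a+\int_t^TX(r)K(r,s)\,dr\Big)ds.$$
Then $F_w(T)=\int aw$. By Fubini's theorem,

$$F_w(t')-F_w(t)=\int_t^{t'}(yw-X\cdot Kw)\qquad(0<t<t'\le T). \tag{8}$$

We take $D(t)=t^{3M/2}\Pi(t)$, where $\Pi(t)$ is the orthogonal projection on the hyperplane perpendicular to $X(t)$.

*Step 2: $\alpha'=0$.* Let $(u,w)\in S'$. Since $DX=0$, we have $yw\le XBw\le X\cdot Kw$. So $F_w$ is nonincreasing by (8). By (2) and Gronwall's inequality, $\|w(t)\|\le Ct^{3M/2}$. Hence $F_w(t)\le Ct^{M/2}\to0$ as $t\to0$. Therefore $\int aw\le0$, and $\alpha'=0$.

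*Step 3: $\alpha>0$.* For small $\varepsilon>0$ let $w=\omega(t)e_{j(t)}$. Here $\omega$ is a positive constant on $(0,\varepsilon)$, and on $(\varepsilon,T)$ it is the nonnegative bounded solution of the linear Volterra equation
$$\omega\,y_{j(t)}=X\cdot Kw.$$
By (8), $F_w$ is constant on $[\varepsilon,T]$. It is positive, and we normalize it to be $1$.

From now on $C$ is independent of $\varepsilon$. By (7), for $t\ge\varepsilon$,
$$\int_0^t\|w\|\le Ct^L\qquad\text{and}\qquad y_{j(t)}(t)\ge C^{-1}t^{-L}.$$
Hence $\omega(t)\le Ct^{2L-M}=Ct^{3M/4}$ for $t>\varepsilon$. The function $\zeta=Bw-Kw$ thus satisfies $|\zeta|\le Ct^{3M/4}$ on $(\varepsilon,T)$. It also satisfies $X\cdot\zeta=0$ there, because $(XB)_{j(t)}=y_{j(t)}$. For every $x\in S$ it follows that
$$1=\int aw\le\int x\zeta\le C\varepsilon^L\operatorname{ess\,sup}|x|+\int_\varepsilon^T(\Pi x)\cdot\zeta\le C\varepsilon^L\operatorname{ess\,sup}|x|+Cf(x)^{1/2}.$$
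Letting $\varepsilon\to0$, we get $f(x)\ge C^{-2}$ with $C$ independent of $x$. Hence $\alpha>0$. ∎

REMARK. Two questions remain open here. The necessity in Theorem 3 is proved only for analytic kernels; for measurable ones, Theorem 1 and Corollary 2 characterize classes of programs and not single kernels. Also, Corollary 1 describes the matrices $D(t)$ for which (E) always holds, but we have not described those for which merely $\alpha=\alpha'$ always holds.

## References

[1] W. S. Dorn: Duality in quadratic programming, Quart. Appl. Math., 18 (1960), 155–162.

[2] M. Frank and P. Wolfe: An algorithm for quadratic programming, Naval Res. Logist. Quart., 3 (1956), 95–110.

[3] R. C. Grinold: Continuous programming, part one: linear objectives, J. Math. Anal. Appl., 28 (1969), 32–51; part two: nonlinear objectives, ibid., 27 (1969), 639–655.

[4] M. A. Hanson: A continuous Leontief production model with quadratic objective function, Econometrica, 35 (1967), 530–536.

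[5] A. C. Heinricher and V. J. Mizel: The Lavrentiev phenomenon for invariant variational problems, Arch. Rational Mech. Anal., 102 (1988), 57–93.

[6] A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, 49 (1952), 263–265.

[7] N. Levinson: A class of continuous linear programming problems, J. Math. Anal. Appl., 16 (1966), 73–83.

[8] A. Murakami: Quadratic programmings in paired spaces (1972).

[9] A. Murakami and M. Yamasaki: Duality theorems for continuous linear programming problems, J. Sci. Hiroshima Univ. Ser. A-I Math., 33 (1969), 213–221.

[10] R. T. Rockafellar: Existence and duality theorems for convex problems of Bolza, Trans. Amer. Math. Soc., 159 (1971), 1–40.

[11] R. T. Rockafellar and R. J-B. Wets: Variational Analysis, Springer, 1998.

[12] W. F. Tyndall: A duality theorem for a class of continuous linear programming problems, J. Soc. Indust. Appl. Math., 13 (1965), 644–666.

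[13] H.-C. Wu: Strong duality theorem for continuous-time linear programming problems, arXiv:1405.2190 (2014).
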